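# A Cube-Root Law and a Sparsity Threshold for Penalized Archetypal NMF

Claude

*Autonomous unpublished manuscript*

## Abstract

Archetypal regularization for nonnegative matrix factorization is usually analyzed in a constrained form and computed in a penalized form. For $m$ separable data points, each perturbed by at most $\delta$, the constrained estimator has error $O(\delta)$. For the penalized estimator, Behdin and Mazumder (2024) prove the bound $O(m\delta)$. We determine the worst-case error of the penalized estimator, up to constants, in the regime $\delta=O(1/m)$ where that bound is informative. The answer depends on the sparsity budget through an explicit threshold. Below the threshold, the best penalty gives error of order $\delta$. From the threshold onward, and in particular with no sparsity constraint, it gives error of order $m^{1/3}\delta$, and no data-dependent tuning does better. Classical archetypal analysis has worst-case error of order $m^{1/2}\delta$. The cube root also occurs under independent isotropic noise: in one example, imposing the true sparsity level raises the error from order $\delta$ to order $m^{1/3}\delta$.

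## 1. Introduction

Nonnegative matrix factorization (NMF) (Lee and Seung, 1999) approximates the rows of $X\in\mathbb R^{m\times n}$ by combinations of the $k$ rows of a nonnegative matrix $H$. For convex combinations, the fitting error is $D(X,H)$, the sum of squared distances from the rows of $X$ to the convex hull of the rows of $H$. Enlarging that hull never worsens the fit, so the fit alone does not determine $H$.

**Archetypal regularization.** Exact archetypal analysis (AA) (Cutler and Breiman, 1994) minimizes $D(X,H)$ subject to $D(H,X)=0$. Javadi and Montanari (2020) turn this constraint into a penalty, and Behdin and Mazumder (2024) add a sparsity budget $\ell$:

$$
\hat H\in\operatorname*{argmin}_{H\ge0,\ \|H\|_0\le\ell}\ \Phi_\lambda(H),\qquad \Phi_\lambda(H)=D(X,H)+\lambda D(H,X).\tag{1}
$$

The algorithms in both papers address the penalized objective.

**Robustness.** The main theorems of both papers concern a different estimator. It minimizes $D(H,X)$ subject to a bound on the residual of *each* data point. If every point is perturbed by at most $\delta$, its error on separable data is $O(\delta)$, uniformly in $m$. Bounds free of $m$ are also known for dedicated separable algorithms (Arora et al., 2016; Gillis and Vavasis, 2014) and for constrained minimum-volume NMF (Barbarino et al., 2025). Osting et al. (2021) prove that exact AA converges to its population version, which need not recover the generating archetypes.

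The only recovery guarantee we know for (1) is Proposition 2 of Behdin and Mazumder (2024). Its bound is at least $m\delta$ for every $\lambda$. We ask whether the dependence on $m$ is real, and whether sparsity affects it.

**Sparsity.** The existing bounds are the same for all budgets $\ell\ge\|H_0\|_0$, where $H_0$ is the true matrix of archetypes. They therefore do not distinguish the correct sparsity constraint from no constraint. We find that one additional nonzero entry in the budget can change the worst-case error by a factor of order $m^{1/3}$.

**Our contributions.**

- For every full-rank $H_0$, we give matching small-noise bounds for (1) as a function of $m$, $\lambda\in[1,m]$ and $\ell\ge\|H_0\|_0$. They identify the best penalty and the exact threshold in $\ell$ (Theorem 1).
- We show that the cube-root lower bound survives every tuning rule and every monotone recombination of the two terms in (1) (Theorem 2).
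- We show that the correct sparsity constraint can cause the same loss under independent noise (Theorem 3).
- We locate the noise level at which (1) breaks down completely, at order $m^{-1/2}$ (Propositions 1 and 2).

**Notation.** Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $h_j$ is the $j$-th row of $H$. We write $\operatorname{Conv}(Y)$ for the convex hull of the rows of $Y$ and $d(x,Y)$ for the distance from $x$ to it. Thus $D(X,Y)=\sum_i d(x_i,Y)^2$. The number of nonzero entries of $H$ is $\|H\|_0$. Positive constants $c,C,m_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $H_0$ and may change between occurrences. Proofs are in the appendix.

## 2. Problem Formulation

### 2.1 Model setup

Fix $H_0\in\mathbb R_{\ge0}^{k\times n}$ of rank $k\ge2$, with rows $a_1,\dots,a_k$ and row supports $S_1,\dots,S_k$. Rescale so that $\max_j\|a_j\|=1$. Let $\sigma$ be the smallest singular value of $H_0$ and $\mu$ its smallest positive entry.

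Let $\mathcal X(m,\delta)$ be the set of $m\times n$ matrices

$$X=W_0H_0+Z,$$

where the rows of $W_0$ are probability vectors that include all $k$ unit vectors, and the rows of $Z$ have norm at most $\delta$. This is the separable model (Donoho and Stodden, 2003) with arbitrary bounded noise. We fix $k$ rows of $X$ corresponding to the unit vectors and call them *anchors*. Throughout, $\ell\ge\|H_0\|_0$. These are the assumptions of Proposition 2 of Behdin and Mazumder (2024). As in that result, $X$ may have negative entries.

### 2.2 Measuring robustness

We use the matching error

$$\mathcal E(H)=\min_{\pi}\max_j\|h_{\pi(j)}-a_j\|,$$

where $\pi$ ranges over permutations. Let $R(m,\delta,\lambda,\ell)$ be the supremum of $\mathcal E(\hat H)$ over all $X\in\mathcal X(m,\delta)$ and all solutions of (1).

**Remark 1.** Behdin and Mazumder use the weak error $(\sum_j\min_i\|a_j-h_i\|^2)^{1/2}$ and the strong error $(\sum_i\min_j\|a_j-h_i\|^2)^{1/2}$. Both are at most $\sqrt k\,\mathcal E(H)$. Distinct archetypes are at least $\sqrt2\sigma$ apart, so both are at least $\mathcal E(H)$ when $\mathcal E(H)\le\sigma/2$. The weak error is always at least $\min\{\mathcal E(H),\sigma/2\}$. Hence (2) below holds for both errors, and all our lower bounds hold for the weak error.

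**Definition 1.** The *sparsity threshold* of $H_0$ is

$$\ell^*=\|H_0\|_0+\min_{i\ne j}|S_j\setminus S_i|.$$

This is the smallest budget that lets one archetype move a little toward another. It is always at most $kn$. It exceeds $\|H_0\|_0$ exactly when no support contains another, a familiar necessary condition for uniqueness in NMF (Laurberg et al., 2008).

### 2.3 An illustrative example

The following heuristic explains the exponent. Take $k=2$ and planar coordinates in which $a_2=(0,0)$ and $a_1=(1,0)$. Put about half of the data at $(0,0)$ and half at $(r,\delta)$. Add one point at $(1,0)$ and one at $(1-\tau,\delta)$.

A segment that fits both clusters has slope $\delta/r$, so it misses $a_1$ by about $\delta/r$. A large penalty prevents this tilt. In that case, raising the right endpoint by $\delta$ would improve the fit by about $mr\delta^2$. The endpoint can gain this height at no penalty by sliding along the boundary of the data hull toward $(1-\tau,\delta)$. Sliding costs only about $\tau^2$, paid by the point $(1,0)$, so it is profitable up to $\tau\asymp\sqrt{mr}\,\delta$.

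The estimator must therefore tilt by $\delta/r$ or slide by $\sqrt{mr}\,\delta$. At $r=m^{-1/3}$, both equal $m^{1/3}\delta$.

## 3. Robustness of the Penalized Formulation

**Theorem 1.** *Let $m\ge m_0$ and $0<\delta\le c/m$. For $1\le\lambda\le m$,*

$$
R(m,\delta,\lambda,\ell)\asymp
\begin{cases}
\delta\sqrt{m/\lambda}, & \ell<\ell^*,\\[2pt]
\delta\sqrt{m/\lambda}+\delta\,(m\lambda)^{1/4}, & \ell\ge\ell^*.
\end{cases}\tag{2}
$$

*For all other $\lambda>0$, the lower bounds hold with $\lambda$ replaced by its nearest point $\bar\lambda$ in $[1,m]$. Consequently,*

$$
\inf_{\lambda>0}R(m,\delta,\lambda,\ell)\asymp
\begin{cases}
\delta, & \ell<\ell^*,\\
m^{1/3}\delta, & \ell\ge\ell^*.
\end{cases}
$$

*These orders are attained at $\lambda=m$ and $\lambda=m^{1/3}$, respectively.*

The two terms in (2) correspond to tilting and sliding. A budget below $\ell^*$ rules out sliding, so the penalty can be made large enough to suppress tilting. Neither choice of $\lambda$ requires knowledge of $\delta$. The case $\ell=kn$ is the penalized estimator of Javadi and Montanari (2020) with nonnegative archetypes, and it always falls under the cube-root law.

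**Comparison with Behdin and Mazumder (2024).** Their strong guarantee for (1) requires $\delta=O(1/m)$, and their weak bound is uninformative beyond that range. Theorem 1 thus concerns the same regime, and replaces their factor $m$ by the optimal one. We do not optimize the dependence on $H_0$, and our constants involve $\mu$, whereas theirs do not. The intermediate bound (3) below, of order $\sqrt m\,\delta$, is free of $\mu$.

### 3.1 Tuning cannot remove the cube root

**Definition 2.** A matrix $H'$ *dominates* $H$ on $X$ if $D(X,H')<D(X,H)$ and $d(h_j',X)\le d(h_j,X)$ for every $j$.

**Theorem 2.** *Let $m\ge m_0$ and $0<\delta\le c/m$. There is an $X\in\mathcal X(m,\delta)$ on which every $H\ge0$ with $\mathcal E(H)\le c\,m^{1/3}\delta$ is dominated by some $H'\ge0$ with $\|H'\|_0\le\ell^*$.*

For $\ell\ge\ell^*$, the lower bound therefore applies to every objective that is strictly increasing in $D(X,H)$ and nondecreasing in each $d(h_j,X)$. This includes square-root versions of (1), separate penalties for separate archetypes, and penalties chosen by an oracle who knows $H_0$.

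**Corollary 1.** *Suppose that $H_0$ has positive entries, $m\ge m_0$ and $0<\delta\le c/m$. The worst-case error of exact AA over $\mathcal X(m,\delta)$ is of order $\sqrt m\,\delta$.*

So a well-chosen finite penalty improves on exact AA by a factor of order $m^{1/6}$. It improves on every $\lambda\le1$ by at least as much.

### 3.2 Larger noise levels

**Proposition 1.** *For $1\le\lambda\le m$ and every $\delta>0$,*

$$R(m,\delta,\lambda,\ell)\le C\sqrt m\,\delta,\tag{3}$$

$$R(m,\delta,\lambda,\ell)\le C\delta\Big[(1+m\delta)\sqrt{m/\lambda}+(m\lambda)^{1/4}\Big].\tag{4}$$

*If also $\ell<\ell^*$ and $\delta\le c/\sqrt m$, then $R(m,\delta,\lambda,\ell)\le C\delta\sqrt{m/\lambda}$. The constants depend only on $k,\sigma,\mu$, and the constant in (3) only on $k,\sigma$.*

**Proposition 2.** *Let $m\ge m_0$.*

1. *If $\delta\le1/\sqrt m$, then $R(m,\delta,\lambda,\ell)\ge c\,\delta\sqrt{m/\bar\lambda}$ for all $\lambda>0$.*
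2. *If $\delta\ge C/\sqrt m$, there is an $X\in\mathcal X(m,\delta)$ on which every solution of (1), for every $\lambda>0$ and $\ell\ge\|H_0\|_0$, has error at least $c$.*

Below the threshold, the best worst-case error thus stays of order $\delta$ up to $\delta=c/\sqrt m$. It is bounded away from zero once $\delta\ge C/\sqrt m$.

## 4. Independent Noise

Theorem 1 shows that the correct budget can gain a factor of $m^{1/3}$. When supports are nested, it can lose the same factor, even under independent noise.

**Theorem 3.** *Let*

$$H_0=\begin{bmatrix}1/3&1/3&1/3\\0&1&0\\0&0&1\end{bmatrix},$$

*and let $m\ge m_0$ and $0<\delta\le c/m$. There is a separable weight matrix $W_0$ with the following property. If the rows of $Z$ are independent and uniform in the ball of radius $\delta$, then with probability at least $0.99$ both statements hold.*

1. *With the correct budget $\ell=5$, every solution of (1), for every $\lambda>0$, has error at least $c\,m^{1/3}\delta$.*
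2. *With any budget $\ell\ge7$ and $\lambda=1$, every solution has error at most $C\delta$.*

For data on an edge of the triangle, noise pointing inward is fitted at no cost, so symmetric noise pulls the edge outward. With a loose budget, the edge moves by $O(\delta)$ and absorbs the pull. With the correct budget, one endpoint cannot follow, and the other slides as in Section 2.3.

## 5. Conclusion

The penalized and constrained forms of archetypal regularization have different worst-case behavior. At small noise, the penalized form matches the constrained rate exactly when $\|H_0\|_0\le\ell<\ell^*$. For larger budgets it loses a factor of order $m^{1/3}$. For those budgets, we have not determined the sharp rate in the range $1/m\ll\delta\ll1/\sqrt m$.

---

# Proofs and Technical Details

## Appendix A. Additional Notation

Let $K=\operatorname{Conv}(H_0)$, which has diameter at most $2$. Note that $\sigma\le1$. For $X\in\mathcal X(m,\delta)$, the Hausdorff distance between $K$ and $\operatorname{Conv}(X)$ is at most $\delta$. Hence

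$$|d(h,X)-d(h,H_0)|\le\delta\ \text{ for all }h,\qquad \Phi_\lambda(H_0)\le(m+k\lambda)\delta^2.\tag{5}$$

The columns of the pseudoinverse of $H_0$ define linear functionals $f_j$ with $f_j(a_i)=\mathbf 1\{i=j\}$ and $\|f_j\|\le1/\sigma$. Their sum $f$ equals $1$ on $K$, and $\|f\|\le\sqrt k/\sigma$.

Unit vectors are denoted by $e_s$. *Restricting* a vector to a set means setting its other coordinates to zero. After Lemma 1, we always order the rows of $H$ so that the identity permutation attains $\mathcal E(H)$.

## Appendix B. Technical Lemmas

The first lemma is a variant of an estimate of Javadi and Montanari (2020).

**Lemma 1.** *If $d(h_j,H_0)\le\theta$ and $d(a_j,H)\le\theta$ for all $j$, then $\mathcal E(H)\le9\theta/\sigma$.*

*Proof.* Let the rows of $PH_0$ be the projections of the rows of $H$ onto $K$, with $P$ stochastic. Each $a_j$ is within $2\theta$ of $\operatorname{Conv}(PH_0)$. Applying $f_j$ gives an index $\pi(j)$ with $P_{\pi(j),j}\ge1-2\theta/\sigma$.

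If $\theta<\sigma/4$, these entries exceed $1/2$. Then $\pi$ is a permutation, and $\|h_{\pi(j)}-a_j\|\le\theta+4\theta/\sigma$. Otherwise $\mathcal E(H)\le\theta+2\le9\theta/\sigma$. ∎

**Lemma 2.** *Suppose the rows of $\Delta=H-H_0$ have norm at most $t$. Let $x=wH_0+z$ for a probability vector $w$, and let $\hat wH$ be the projection of $x$ onto $\operatorname{Conv}(H)$, with $\hat w$ a probability vector. Put $t'=t+\|z\|$. Then $\|\hat w-w\|=O(t')$, and*

$$\hat wH=wH+(\hat w-w)H_0+O(tt'),\qquad d(x,H)=d(x-w\Delta,H_0)+O(tt').$$

*Proof.* We have $\|x-\hat wH\|\le\|x-wH\|\le t'$, so $\|(\hat w-w)H_0\|\le2t'$. This gives the first two claims.

If $\tilde wH_0$ is the projection of $x-w\Delta$ onto $K$, then $\|(\tilde w-w)H_0\|\le t'$, because projections are nonexpansive. For any $w'$, the vectors $x-w'H$ and $x-w\Delta-w'H_0$ differ by $(w'-w)\Delta$. Taking $w'=\hat w$ and $w'=\tilde w$ proves the last claim. ∎

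**Lemma 3.** *Put $B=4\sqrt k/\sigma$. If $f(x')-f(x)=\delta$ and both $x,x'$ are within $\delta/B$ of $\operatorname{Conv}(H)$, then $\mathcal E(H)\ge c\,\delta/\|x'-x\|$.*

*Proof.* Since $\|x'-x\|\ge4\delta/B$, we may assume $\mathcal E(H)\le\sigma/(2\sqrt k)$. There is a vector $\alpha$ with zero sum such that $\|\alpha H-(x'-x)\|\le2\delta/B$. It satisfies

$$\tfrac12\sigma\|\alpha\|\le\|\alpha H\|\le\tfrac32\|x'-x\|.$$

Since $f(\alpha H_0)=0$, we also have

$$\tfrac12\delta\le f\big(\alpha(H-H_0)\big)\le(k/\sigma)\,\|\alpha\|\,\mathcal E(H).$$

Combining the two displays proves the claim. ∎

The next lemma contains the main construction.

**Lemma 4.** *There are $c_0,m_0>0$ with the following property. Let $m\ge m_0$, $0<\delta\le c_0/m$ and $m^{-1/3}\le r\le c_0$. Then there is an $X\in\mathcal X(m,\delta)$, with $a_1,\dots,a_k$ among its rows, on which every $H\ge0$ satisfying*

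$$\mathcal E(H)\le c_0\sqrt{mr}\,\delta\qquad\text{and}\qquad D(H,X)^{1/2}\le c_0\,\delta/r$$

*is dominated by some $H'\ge0$ with $\|H'\|_0\le\ell^*$.*

*Proof.* We choose a large integer $L$, then a small $\varepsilon>0$, and finally a small $c_0\le\varepsilon$ and a large $m_0$. In this proof, constants in $O(\cdot)$ depend only on $H_0$. Those in $O_L(\cdot)$ may also depend on $L$. Neither depends on $\varepsilon$. Set

$$\zeta=\frac{\delta}{1+L\sqrt n},\qquad\tau=\varepsilon\sqrt{mr}\,\zeta.$$

Since $m\zeta\le1$ and $\sqrt{mr}\ge m^{1/3}$, we have

$$2\zeta\le\tau\le\varepsilon r,\qquad\tau^2\le\varepsilon r\zeta.\tag{6}$$

*The data.* Label the archetypes so that $|S_2\setminus S_1|=\ell^*-\|H_0\|_0$, and put

$$S=S_1\cup S_2,\qquad J=\{j:S_j\subseteq S\},\qquad V=\operatorname{span}\{a_j-a_1:j\in J\}.$$

Write the component of $a_1$ orthogonal to $V$ as $\rho\nu$, with $\|\nu\|=1$. Linear independence gives $0<\rho\le1$. The vector $\nu$ is supported on $S$, and $\langle\nu,a_j\rangle=\rho$ for $j\in J$.

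Let $w^0$ put weight $r$ on index $1$ and spread the rest equally over $J\setminus\{1\}$. Put $u=w^0H_0$. Let $\xi_0$ be the indicator vector of $S^c$, and for $j\ge2$ let $\xi_j$ be that of $S_j^c$. The *heavy* rows of $X$ are:

- $M$ copies of $x_0=u+\zeta\nu-L\zeta\xi_0$;
- $LM$ copies of $x_j=a_j-\zeta\xi_j$, for each $j\ge2$.

The *light* rows are:

- $a_1,\dots,a_k$;
- $b=(1+\zeta)\big((1-\tau)a_1+\tau a_2\big)$;
- $a_j\pm\zeta e_s$, for all $j\ge2$ and $1\le s\le n$;
- at most $L(k-1)$ further copies of $a_2$, to bring the total to $m$.

Then $X\in\mathcal X(m,\delta)$, there are $O_L(1)$ light rows, and $m=O_L(M)$.

Let $H$ satisfy the hypotheses. For small $c_0$,

$$\|h_j-a_j\|\le\varepsilon\tau\ \text{ for all }j,\qquad d_1:=d(h_1,X)\le\min\{\varepsilon\tau,\ \varepsilon\zeta/r\}.$$

If $D(X,H)>D(X,H_0)$, then $H_0$ dominates $H$. We therefore assume $D(X,H)\le D(X,H_0)$.

*Step 1: rows $2,\dots,k$ of $H'$.* For $j\in\{0,2,\dots,k\}$, let $v_j\ge0$ be the projection of $x_j$ onto $\operatorname{Conv}(H)$. For $j\ge2$, let $h_j'$ be the restriction of $v_j$ to $S_j$. Let $\bar v$ be the restriction of $v_0$ to $S$, and put

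$$y=u+\zeta\nu-\bar v,\qquad\omega=\sum_{j\in\{0,2,\dots,k\}}\langle\xi_j,v_j\rangle\ge0.$$

Write $M\Lambda(H)$ for the contribution of the heavy rows to $D(X,H)$. Splitting each residual into coordinates inside and outside the relevant support gives

$$\Lambda(H)\ge\Lambda_0+\|y\|^2+L\sum_{j\ge2}\|h_j'-a_j\|^2+2L\zeta\omega,\tag{7}$$

where $\Lambda_0=L^2\zeta^2\|\xi_0\|^2+L\zeta^2\sum_{j\ge2}\|\xi_j\|^2$.

We have $\Lambda(H_0)\le\Lambda_0+\zeta^2$. For large $m$, the light rows contribute at most $M\zeta^2$ to $D(X,H_0)$. Hence $\Lambda(H)\le\Lambda_0+2\zeta^2$, and (7) yields

$$\|y\|\le\sqrt2\,\zeta,\qquad\|h_j'-a_j\|\le\zeta\sqrt{2/L}\quad(j\ge2),\qquad\omega\le\zeta/L.\tag{8}$$

For $L\ge2n$, this implies $\|h_j'-a_j\|_1\le\zeta$. Thus $h_j'\in\operatorname{Conv}(X)$ for $j\ge2$.

*Step 2: linearization.* Call a vector *negligible* if its norm is $O(\omega)+O_L(\varepsilon r\zeta)$. Write $x\approx x'$ if $x-x'$ is the sum of a vector in $V$ and a negligible vector.

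Put $w^j=e_j$ for $j\ge2$. Fix $j\in\{0\}\cup(J\setminus\{1\})$ and write $v_j=\hat w^jH$ with $\hat w^j$ a probability vector. We have $\xi_j\ge\xi_0$ entrywise, and $\langle\xi_0,h_i\rangle\ge\mu/2$ for $i\notin J$. So $\hat w^j$ has mass at most $2\omega/\mu$ outside $J$, which gives $(\hat w^j-w^j)H_0\approx0$.

Lemma 2 and (6) now give $v_j\approx w^jH$. The restrictions in Step 1 change each vector by at most $\omega$. Therefore

$$\bar v\approx w^0H,\qquad h_j'\approx h_j\quad(j\in J\setminus\{1\}).\tag{9}$$

Lemma 2 also gives $\hat w^0_1\ge r-O_L(\tau)\ge r/2$. Hence

$$\langle\xi_0,h_1\rangle\le2\omega/r.\tag{10}$$

*Step 3: the first row of $H'$.* Let $p$ be the projection of $h_1$ onto $\operatorname{Conv}(X)$. Then $\|p-a_1\|\le\varepsilon\tau$. Every row of $X$ other than $a_1$ has $f_1\le1-\tau/2$. A convex representation of $p$ therefore puts weight at most $2\varepsilon/\sigma$ on those rows, and so $d(p,H_0)\le2\varepsilon\delta/\sigma$.

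Let $\bar h$ be the restriction of $h_1$ to $S$, and put $\beta=\|\bar h-h_1\|+2\varepsilon\delta/\sigma$. Using $\|\bar h-h_1\|\le\varepsilon\tau$ and (10), we obtain

$$d(\bar h,H_0)\le d_1+\beta,\qquad\beta=O_L(\tau),\qquad r\beta=O(\omega)+O_L(\varepsilon r\zeta).\tag{11}$$

Let $q$ be the projection of $\bar h$ onto $K$. Since $\bar h$ vanishes outside $S$, each barycentric coordinate of $q$ outside $J$ is at most $(d_1+\beta)/\mu$. Moving these weights to $a_1$ gives a point $q^0$ in the convex hull of $\{a_j:j\in J\}$ with $\|\bar h-q^0\|=O(d_1+\beta)$. Define

$$\theta=\frac{d_1}{d_1+\beta},\qquad h''=\theta\bar h+(1-\theta)q^0,\qquad q''=\theta q+(1-\theta)q^0\in K.$$

The vector $h''$ is nonnegative and supported on $S$, and

$$\|h''-q''\|\le d_1,\qquad\|h''-h_1\|=O(\beta),\qquad\|h''-q^0\|=O(d_1).\tag{12}$$

Set $h_1'=h''+\frac12(b-a_1)$. The point $q''$ is within $O_L(\tau)$ of $a_1$, so its weight on $a_1$ is at least $1/2$. Thus $q''+\frac12(b-a_1)\in\operatorname{Conv}(X)$, and $d(h_1',X)\le d_1$.

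The row $h_1'$ is supported on $S$. It is positive on $S_1$ because it is within $O_L(\tau)$ of $a_1$. It is nonnegative elsewhere because $h''$ and $b$ are. Hence $H'\ge0$ and $\|H'\|_0\le\ell^*$, and no row has moved farther from $\operatorname{Conv}(X)$.

*Step 4: the fit improves.* We have $b-a_1\in\rho\zeta\nu+V$. By (9), (11) and (12),

$$w^0H'\approx\bar v+\tfrac12r\rho\zeta\nu.$$

Write the orthogonal projection of $\bar v-w^0H'$ onto $V$ as $\alpha H_0$. Here $\alpha$ has zero sum, is supported on $J$, and has norm $O_L(\tau)$. By (6), $w'=w^0+\alpha$ is a probability vector with $w_1'\le2r$.

The point $v'=w'H'\in\operatorname{Conv}(H')$ is supported on $S$. Since $\alpha(H'-H_0)=O_L(\tau^2)$,

$$v'-\bar v=\tfrac12r\rho\zeta\nu+\text{a negligible vector}.\tag{13}$$

Put $y'=u+\zeta\nu-v'$. For large $L$ and small $\varepsilon$, (8) and (13) give $\|y'\|\le2\zeta$. Moreover, (8) and (12) give

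$$\langle y',\nu\rangle=\zeta-\sum_{j\in J}w_j'\langle\nu,h_j'-a_j\rangle\ \ge\ \zeta-O\big(r(d_1+\zeta)\big)-\zeta\sqrt{2/L}\ \ge\ \zeta/2.$$

It follows that

$$\|y\|^2-\|y'\|^2\ge2\langle y',v'-\bar v\rangle\ge\tfrac12r\rho\zeta^2-O(\zeta\omega)-O_L(\varepsilon r\zeta^2).$$

Fitting $x_0$ by $v'$ and each $x_j$ by $h_j'$ shows that

$$\Lambda(H')\le\Lambda_0+\|y'\|^2+L\sum_{j\ge2}\|h_j'-a_j\|^2.$$

Subtracting this from (7), we get

$$\Lambda(H)-\Lambda(H')\ge\tfrac12r\rho\zeta^2+\big(2L-O(1)\big)\zeta\omega-O_L(\varepsilon r\zeta^2)\ge\tfrac14r\rho\zeta^2.$$

The heavy rows therefore gain at least $Mr\rho\zeta^2/4$. The light rows contribute only $O_L(\tau^2)=O_L(\varepsilon^2Mr\zeta^2)$ to $D(X,H')$. For small $\varepsilon$, we conclude that $D(X,H')<D(X,H)$. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Proposition 1

Let $H$ solve (1), and put $\eta=2\delta\sqrt{(k+1)m/\lambda}\ge2\delta$. As in Behdin and Mazumder (2024), we start by comparing $H$ with $H_0$. By (5),

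$$D(X,H)\le(k+1)m\delta^2,\qquad d(h_i,X)\le\eta/2,\qquad d(h_i,H_0)\le\eta.$$

Let $G$ be the largest distance from an anchor to $\operatorname{Conv}(H)$. Lemma 1 gives

$$\mathcal E(H)\le C(G+\eta)\le C\sqrt m\,\delta,\tag{14}$$

which proves (3). Write $H=PH_0+U$, where $P$ is stochastic and row $i$ of $U$ has norm $d(h_i,H_0)\le\eta$.

*Below the threshold.* Let $\ell<\ell^*$ and $\delta\le c/\sqrt m$. Then $\mathcal E(H)<\mu$, so each $h_i$ is positive on $S_i$. For $i\ne j$, the budget forces $H_{is}=0$ for some $s\in S_j\setminus S_i$. Hence

$$\mu P_{ij}\le(PH_0)_{is}=-U_{is}\le\eta.$$

It follows that $\mathcal E(H)\le\eta':=(1+2k/\mu)\eta$, as claimed.

*General budgets.* Let $c_1$ be a small constant. If $\sqrt m\,\eta>c_1$, then (14) gives $\mathcal E(H)\le Cm\delta\eta$, and (4) holds. So assume $\sqrt m\,\eta\le c_1$. Then $\mathcal E(H)<\mu$ and $\eta'<\mu$.

We now push the rows of $H$ outward. Enlarging the hull of the archetypes is a classical step in AA (Cutler and Breiman, 1994), but here it must preserve nonnegativity and sparsity. Define

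$$Q_{ij}=(P_{ij}-\eta/\mu)_+\ \ (j\ne i),\qquad Q_{ii}=-\sum_{j\ne i}Q_{ij},\qquad t=\max_i|Q_{ii}|,$$

and let $H'=H-QH_0=(P-Q)H_0+U$. Both $P-Q$ and $I+Q$ are stochastic. The off-diagonal entries of $P-Q$ are at most $\eta/\mu$, so $\|h_i'-a_i\|\le\eta'$. Also $|Q_{ii}|\le1-P_{ii}\le(\mathcal E(H)+\eta)/\sigma$. Hence

$$\mathcal E(H)\le\eta'+2t,\qquad t\le C(G+\eta).\tag{15}$$

To check that $H'$ is feasible, fix an entry $(i,s)$. If $s\in S_i$, both $H_{is}$ and $H'_{is}$ are positive. If $s\notin S_i$, then $H'_{is}\le H_{is}$. When this inequality is strict, some $j\ne i$ has $Q_{ij}>0$ and $s\in S_j$. Then $(P-Q)_{ij}=\eta/\mu$, so $H'_{is}\ge\eta+U_{is}\ge0$. Thus $H'\ge0$, and its support is contained in that of $H$.

For the penalty, (5) gives $d(h_i',X)\le d(h_i,H_0)+\delta\le d(h_i,X)+2\delta$. Therefore

$$D(H',X)\le D(H,X)+C\eta\delta.$$

For the fit, the identity $(I+Q)H'=H+Q(H'-H_0)$ shows that $d(x,H')\le d(x,H)+2t\eta'$ for every $x$. By Cauchy–Schwarz, the loss of the non-anchors increases by at most

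$$4t\eta'\sqrt{mD(X,H)}+4mt^2\eta'^2\le C(m\delta\eta t+m\eta^2t^2).$$

The loss of the anchors is at least $G^2$ under $H$ and at most $k(\eta'+\delta)^2$ under $H'$. Optimality of $H$ and (15) now give

$$t^2\le C(G^2+\eta^2)\le C\big(\eta^2+\lambda\eta\delta+m\delta\eta t+m\eta^2t^2\big).$$

For small $c_1$, the last term can be absorbed on the left. Hence $t\le C(\eta+\sqrt{\lambda\eta\delta}+m\delta\eta)$, and (15) yields (4). ∎

### C.2 Proof of Proposition 2

Let $M=\lfloor(m-k)/2\rfloor$, and let $B$ be as in Lemma 3.

*Part 1.* Put $r=B\sqrt{(1+\lambda)/M}$, and suppose first that $r\le1$. Let $X$ consist of $a_1,\dots,a_k$, then $M$ copies of $x'=(1-r)a_2+(r+\delta)a_1$, and copies of $x=a_2$ in the remaining rows.

Replacing $a_1$ by $(1+\delta/r)a_1$ in $H_0$ gives a feasible matrix that fits every row except $a_1$ exactly. Its objective is at most $(1+\lambda)\delta^2/r^2=M\delta^2/B^2$. So the hull of every solution is within $\delta/B$ of both $x$ and $x'$. Since $\|x'-x\|\le2r+\delta\le3r$, Lemma 3 gives error at least $c\delta/r$, which is the claim.

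If $r>1$, then $\bar\lambda\ge cm$, and it suffices to prove $R\ge c\delta$. Take the rows of $(1+\delta)H_0$, with repetitions, as data. The optimal value is zero, so $f=1+\delta$ on every row of a solution. Its error is at least $\delta/\|f\|$.

*Part 2.* Let $a_1$ be a sparsest archetype. Let $X$ consist of $a_1,\dots,a_k$, then $M$ copies of $x'=(1+\delta)a_1$, and copies of $x=a_1$ in the remaining rows. The matrix with rows $x',x,\dots,x$ is feasible and has zero penalty. Its objective is at most $4k\le M\delta^2/B^2$. Lemma 3 therefore applies to every solution, with $\|x'-x\|\le\delta$. ∎

### C.3 Proofs of Theorem 2, Theorem 1 and Corollary 1

*Theorem 2.* Apply Lemma 4 with $r=m^{-1/3}$. Since the $a_j$ are rows of $X$, we have $D(H,X)^{1/2}\le\sqrt k\,\mathcal E(H)$. Both hypotheses of the lemma thus follow from $\mathcal E(H)\le c_0m^{1/3}\delta/\sqrt k$. ∎

*Theorem 1.* Proposition 1 gives the upper bounds, and Proposition 2 gives $R\ge c\delta\sqrt{m/\bar\lambda}$. It remains to prove $R\ge c\delta(m\bar\lambda)^{1/4}$ for $\ell\ge\ell^*$. Note that no feasible matrix can dominate a solution of (1). Put $r=c_0\sqrt{\bar\lambda/m}$.

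If $r<m^{-1/3}$, then $(m\bar\lambda)^{1/4}\le c_0^{-1/2}m^{1/3}$, and Theorem 2 suffices.

Otherwise $\lambda\ge\bar\lambda>1$ for large $m$, and we take $X$ from Lemma 4. Since $D(H_0,X)=0$, every solution satisfies

$$D(\hat H,X)^{1/2}\le\delta\sqrt{m/\lambda}\le c_0\delta/r.$$

The lemma then forces $\mathcal E(\hat H)>c_0\sqrt{mr}\,\delta=c_0^{3/2}(m\bar\lambda)^{1/4}\delta$. ∎

*Corollary 1.* The anchors are feasible for exact AA and have loss at most $4m\delta^2$. Lemma 1 and (5) give the upper bound.

For the lower bound, take $r=c_0$ in Lemma 4. The data are positive when $\delta<\mu$, so every solution $H$ of exact AA is nonnegative. It satisfies $D(H,X)=0$ and cannot be dominated. Hence $\mathcal E(H)>c_0^{3/2}\sqrt m\,\delta$. ∎

### C.4 Proof of Theorem 3

Let $\nu=(1,1,1)/\sqrt3$ and $\psi=(1,0,-1)/\sqrt2$. The vector $\nu$ is normal to the plane of $K$. Within that plane, $\psi$ is the outward normal of the edge $[a_1,a_2]$. Also $\langle\psi,a_1\rangle=\langle\psi,a_2\rangle=0$.

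Put $r=m^{-1/3}$, $w=(r,1-r,0)$ and $\tau=\varepsilon\delta/r$. The noiseless data consist of $a_1,a_2,a_3$, then $N$ copies of $b_0=(1-\tau)a_1+\tau a_2$, and $M=m-N-3$ *heavy* copies of $u=wH_0$.

There are absolute constants $\theta\in(0,1/2)$, $N$ and $C$ such that, for large $m$, the following events hold together with probability at least $0.99$.

- **(E1)** The noise $z_1$ on $a_1$ has norm at most $(1-2\theta)\delta$. The convex hull of the noise vectors on the copies of $b_0$ contains the centered ball of radius $(1-\theta)\delta$.
- **(E2)** At least $M/10$ of the heavy noise vectors satisfy $\langle\psi,z\rangle\ge\delta/2$.
- **(E3)** The mean $\bar z$ of $\langle\nu,z\rangle$ over the heavy rows satisfies $M\bar z^2\le C\delta^2$.

For (E1), take $\theta$ small and then $N$ large. Event (E2) follows from the law of large numbers, since the cap has probability $5/32$. Event (E3) follows from Markov's inequality.

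We work on these events, and choose $\varepsilon$ small and then $m_0$ large. Then $\delta\le\varepsilon\tau$, $\tau\le\varepsilon r$ and $\tau^2=\varepsilon^2mr\delta^2\le\delta$.

*Part 1.* Suppose that a solution $H$ has $\mathcal E(H)\le\varepsilon\tau=\varepsilon^2m^{1/3}\delta$. Since $\ell=5$, it has the same support as $H_0$. In particular, $\langle\psi,h_2\rangle=0$.

Let $x_1=a_1+z_1$ and $b=b_0+z_1+\theta\delta\psi$. By (E1), $b\in\operatorname{Conv}(X)$. Obtain a feasible matrix $H'$ from $H$ by replacing its first row with

$$h_1'=h_1+\tfrac12(b-x_1)=h_1+\tfrac12\tau(a_2-a_1)+\tfrac12\theta\delta\psi.$$

The projection $p$ of $h_1$ onto $\operatorname{Conv}(X)$ is within $2\varepsilon\tau$ of $x_1$. Every other row of $X$ has $f_1\le f_1(x_1)-\tau/2$. So $p$ has weight at least $1/2$ on $x_1$, and $p+\frac12(b-x_1)\in\operatorname{Conv}(X)$. Thus $d(h_1',X)\le d(h_1,X)$.

The point $u$ is at distance at least $cr$ from the other two edges of $K$. For a heavy row $x=u+z$, Lemma 2 therefore gives $d(x,H)=\phi_z(H)^{1/2}+O(\tau^2)$, where

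$$\phi_z(H)=\big(\langle\nu,z\rangle-s\big)^2+\big(\langle\psi,z\rangle-r\langle\psi,h_1\rangle\big)_+^2,\qquad s=\langle\nu,w(H-H_0)\rangle.$$

The same formula holds for $H'$, with the same $s$.

We claim that $s=O(\delta)$. If $\lambda\ge m$, then (5) puts every $h_j$ within $3\delta$ of $K$, so $|s|\le3\delta$. If $\lambda\le m$, then (5) puts some heavy row within $3\delta$ of $\operatorname{Conv}(H)$, and the formula above gives the claim. Consequently,

$$d(x,H)^2=\phi_z(H)+O(\delta\tau^2),$$

and likewise for $H'$.

The quantity $r\langle\psi,h_1\rangle$ has absolute value at most $\varepsilon^2\delta$, and passing to $H'$ increases it by $r\theta\delta/2$. Hence no $\phi_z$ increases, and for the rows in (E2) it decreases by at least $r\theta\delta^2/4$. The $N+3$ other rows contribute $O(\tau^2)$ to $D(X,H')$. Altogether,

$$D(X,H')-D(X,H)\le-\tfrac1{40}Mr\theta\delta^2+O\big((1+m\delta)\tau^2\big).$$

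The right side is negative for small $\varepsilon$. Then $H'$ dominates $H$, a contradiction.

*Part 2.* Let $H^\circ$ have rows

$$a_1+\delta\psi,\qquad a_2+3\delta(a_1-a_2)+\delta\psi,\qquad a_3.$$

This matrix is nonnegative and has seven nonzero entries. Its triangle lies in the plane of $K$. One edge lies on the line through $a_1,a_2$ shifted by $\delta\psi$, and the other two are at distance at least $cr-O(\delta)>\delta$ from $u$. So the triangle contains the planar disc of radius $\delta$ about $u$. With sums taken over the heavy rows,

$$\Phi_1(H^\circ)\le\sum\langle\nu,z\rangle^2+C\delta^2.$$

Let $H$ be a solution, and put $t=\mathcal E(H)$. With $s$ defined as in Part 1, Lemma 2 gives

$$d(u+z,H)\ge|\langle\nu,z\rangle-s|-Ct(t+\delta).$$

Define $A\ge0$ by

$$A^2=\min_{s'}\sum\big(\langle\nu,z\rangle-s'\big)^2=\sum\langle\nu,z\rangle^2-M\bar z^2\le m\delta^2.$$

By the triangle inequality in $\mathbb R^M$, the heavy rows have loss at least

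$$\big(A-C\sqrt m\,t(t+\delta)\big)_+^2\ge A^2-Cm\delta\,t(t+\delta).$$

Now use $\Phi_1(H)\le\Phi_1(H^\circ)$ and (E3). The loss of the anchors plus $D(H,X)$ is at most $C\delta^2+Cm\delta\,t(t+\delta)$. Lemma 1 and (5) give

$$t^2\le C\delta^2+Cm\delta\,t(t+\delta).$$

For $m\delta\le c$, this implies $t\le C\delta$. ∎
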